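# Exceptional tolerances of approximate solution mappings for parametric generalized weak vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tolerances at which the approximate solution mapping of a weak vector equilibrium problem is nonempty but not Lipschitz stable. The feasible set is compact and convex, of dimension $n\in\{1,2,\dots,\infty\}$, and the image space has finite dimension $m$. The data are continuous, cone-concave in the first variable and cone-subconvexlike in the second. Set-valued data are allowed if they are generated by a compact family of cone-concave selections. We prove that the exceptional tolerances form a compact Lebesgue null set if $m\le 2$, if $n=1$, or if $(n,m)=(2,3)$. In all other dimensions, for every feasible set and ordering cone of this kind, we construct a single-valued problem whose approximate solution mapping fails to be lower semicontinuous at every dyadic tolerance in $(1,2]$. For $n<\infty$, $m\ge2$ and selections that are uniformly Lipschitz in the first variable, the exceptional set has Hausdorff dimension at most $n(m-1)/(n+m-1)$.

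**Keywords:** Weak vector equilibrium problems, approximate solution mappings, lower semicontinuity, Lipschitz stability, Sard's theorem, entropy.

**2020 MSC:** 49K40, 90C31, 58K05, 28A78.

## 1. Introduction

Vector equilibrium problems are usually solved only up to a tolerance $t$. It therefore matters whether the set $S(\mu,t)$ of approximate solutions responds continuously to small changes of $t$ and of the parameter $\mu$ in the data.

Many sufficient conditions are known. Li and Li [11] proved continuity of approximate solution mappings for scalar problems and passed to vector problems by scalarization. Li et al. [12] obtained Lipschitz continuity in the scalar case. For vector problems, Anh et al. [1, 2] gave conditions for continuity and Hölder continuity, and Han [8] gave conditions for Lipschitz continuity. Wang et al. [20, Theorem 3.8] proved lower semicontinuity for uniformly continuous set-valued data that are cone-concave in the first variable and cone-subconvexlike in the second. They need no monotonicity, but the tolerance must exceed the solvability threshold of *every* scalarized problem.

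The vector problem, however, is solvable as soon as *one* scalarized problem is. Between the smallest and the largest threshold lies an interval of tolerances which that theorem does not cover. Lower semicontinuity can fail in this interval, at the local minimum values of a gap function; the link between level sets and local minima goes back to Zang and Avriel [22]. On a compact set there are only countably many such values. This does not say whether they can be dense, or whether any neighborhood of tolerances admits a stability estimate.

These are questions of Sard type, about a nonsmooth function of $n+m-1$ variables, where $n$ is the dimension of the feasible set and $m$ that of the image space. Sard's theorem holds in the plane for $C^{1,1}$ functions (Bates [5]) and for differences of convex functions (Pavlica and Zajíček [15]). In three variables it fails for $C^2$ functions (Whitney [21]). The nonsmooth theorems of Ioffe [9] and Barbet et al. [4] require definability or higher smoothness of the pieces, and neither is available here. To our knowledge, the size of the set of unstable tolerances has not been determined.

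The aim of this paper is to decide when this set must be null. We consider compact convex feasible sets, finite $m$, and data satisfying assumptions (A1) and (A2) below. For single-valued data these are the continuity, concavity and subconvexlikeness assumptions of [20], imposed at the reference parameter only. The answer is as follows.

| | $m\le2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| $n=1$ | null | null | null |
| $n=2$ | null | null | can contain an interval |
| $3\le n\le\infty$ | null | can contain an interval | can contain an interval |

In the null cases, $S$ is Lipschitz stable on an open set of solvable tolerances of full measure. In the other cases, even lower semicontinuity can fail densely in an interval.

The delicate entries are on the border. We settle $(n,m)=(2,3)$ by an entropy inequality, and $(3,3)$ and $(2,4)$ by iterating helices in the Heisenberg group. We also show that the selections in (A1) are needed: with only the set-valued concavity of [20], the exceptional set can have positive measure for $n=1$, $m=2$.

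Section 2 fixes the notation and recalls the tools. Section 3 proves the positive results, and Section 4 contains the counterexamples.

## 2. Preliminaries and notations

Let $E$ be a compact convex subset of a real normed space $X$, and let $n\in\{1,2,\dots,\infty\}$ be the dimension of its affine hull. Let $Y$ be a real vector space of finite dimension $m\ge1$. Let $C\subset Y$ be a pointed closed convex cone with dual cone $C^*$, and fix $c_0\in\operatorname{int}C$. The base
$$B=\{f\in C^*: f(c_0)=1\}$$
is compact and convex, of dimension $m-1$. We use the norm $\|z\|=\max_{f\in B}|f(z)|$ on $Y$ and the dual norm on $Y^*$. The Hausdorff distance is denoted by $d_H$, and "null" means of Lebesgue measure zero.

Let $\Lambda$ be a topological space, $\mu_0\in\Lambda$, and $F:E\times E\times\Lambda\to2^Y\setminus\{\emptyset\}$. As in [20], but for all real $t$, put
$$S(\mu,t)=\{x\in E:\ [F(x,y,\mu)+tc_0]\cap(-\operatorname{int}C)=\emptyset\ \ \forall y\in E\},$$
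$$S_f(\mu,t)=\{x\in E:\ f(z)+t\ge0\ \ \forall z\in F(x,E,\mu)\},\qquad f\in B.$$
Except in Example 4.6, we assume the following.

**(A1)** $F(x,y,\mu_0)=\{\varphi(x,y,\omega):\omega\in\Omega\}$, where $\Omega$ is a compact metric space and $\varphi:E\times E\times\Omega\to Y$ is continuous. Each $\varphi(\cdot,y,\omega)$ is $C$-concave, that is, $f(\varphi(\cdot,y,\omega))$ is concave for all $f\in B$.

**(A2)** For each $x\in E$, the mapping $F(x,\cdot,\mu_0)$ is $C$-subconvexlike [20, Definition 2.5].

By (A1), the set $F(x,E,\mu_0)+C$ is closed, so (A2) says exactly that it is convex. Assumption (A1) covers continuous single-valued data that are $C$-concave in $x$. It also covers their sums with a compact set, as in [20, Example 3.11].

Let $\mathcal K$ be the closed convex hull of the maps $-\varphi(\cdot,y,\omega)$ in the Banach space of continuous maps $E\to Y$. It is compact, and $f\circ\psi$ is convex for $f\in B$ and $\psi\in\mathcal K$. Fix a bound $M_0>0$ for the norms of its elements. Define the continuous functions
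$$G(x,f)=\max_{\psi\in\mathcal K}f(\psi(x)),\qquad g(x)=\min_{f\in B}G(x,f),\qquad \tau(f)=\min_{x\in E}G(x,f),$$
and put $\tau_*=\min_B\tau$ and $\tau^*=\max_B\tau$. The size of a perturbation is
$$\rho(\mu)=\sup_{x,y\in E}d_H\big(F(x,y,\mu),F(x,y,\mu_0)\big).$$

**Lemma 2.1** (cf. [20, Lemma 3.6]). *We have $S_f(\mu_0,t)=\{x:G(x,f)\le t\}$ and $S(\mu_0,t)=\{x:g(x)\le t\}$. If $\rho(\mu)<\infty$, then*
$$S(\mu_0,t-\rho(\mu))\subset S(\mu,t)\subset S(\mu_0,t+\rho(\mu)).\tag{2.1}$$

*Proof.* The first formula follows from the definitions. Next, $x\in S(\mu_0,t)$ if and only if the convex set $F(x,E,\mu_0)+C+tc_0$ misses $-\operatorname{int}C$. By separation, this holds if and only if $x\in S_f(\mu_0,t)$ for some $f\in B$.

Finally, $x\in S(\mu,t)$ if and only if $\max_{f\in B}f(z)\ge-t$ for all $z\in F(x,E,\mu)$. This maximum is $1$-Lipschitz in $z$, which gives (2.1). □

Thus $S(\mu_0,t)\neq\emptyset$ exactly when $t\ge\tau_*$, while condition (ii) of [20, Theorem 3.8] reads $t_0>\max\{0,\tau^*\}$.

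**Definition 2.2.** A tolerance $t_0\ge\tau_*$ is *stable* if there are $\kappa,\delta>0$ such that $S(\mu,t)\ne\emptyset$ and
$$d_H\big(S(\mu,t),S(\mu_0,s)\big)\le\kappa\big(\rho(\mu)+|t-s|\big)\tag{2.2}$$
whenever $\rho(\mu)$, $|t-t_0|$ and $|s-t_0|$ are less than $\delta$. The other tolerances in $[\tau_*,\infty)$ are *exceptional*. They form a closed set, denoted by $\Sigma$.

Every $t$ at which $S(\mu_0,\cdot)$ is not lower semicontinuous (l.s.c.) belongs to $\Sigma$. If $\rho(\mu)\to0$ as $\mu\to\mu_0$, then $S$ is both lower and upper semicontinuous at $(\mu_0,t_0)$ for every stable $t_0$.

We recall two known results. The first combines Whitney's extension theorem, applied to the jet $(\theta,0)$, with Sard's theorem for $C^{1,1}$ functions on $\mathbb R^2$.

**Lemma 2.3** ([5], [18, Chapter VI]). *If $K\subset\mathbb R^2$ and $\theta:K\to\mathbb R$ satisfies $|\theta(w)-\theta(w')|\le L|w-w'|^2$ on $K$, then $\theta(K)$ is null.*

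**Lemma 2.4** (Frostman; see [13]). *If $T\subset\mathbb R$ is compact and $0<d<\dim_{\rm H}T$, then $T$ carries a Borel probability measure $\mathbb P$ such that, for some $L$, $\mathbb P(I)\le L|I|^d$ for all intervals $I$.*

We also use the standard fact that a compact subset of $\mathbb R\times\mathbb R^l$ has a Borel section over its projection to $\mathbb R$. Shannon entropy, in bits, is denoted by $H$.

## 3. Lipschitz stability

We first show that exceptional tolerances are critical values in a suitable sense. We then prove several lemmas on the size of such sets and deduce the stability theorem.

Call $(x,f,\psi)\in E\times B\times\mathcal K$ a *critical triple with value $t$* if
$$G(x,f)=t,\qquad f(\psi(x'))\ge t\ \ \forall x'\in E,\qquad f'(\psi(x))\ge t\ \ \forall f'\in B.$$
In this case $t=f(\psi(x))=g(x)=\tau(f)$. The critical triples form a compact set, so their values form a compact set $T_0\subset[\tau_*,\tau^*]$.

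**Lemma 3.1.** *We have $\Sigma\subset T_0$. If $(x_t,f_t,\psi_t)$ and $(x_s,f_s,\psi_s)$ are critical triples with values $t$ and $s$, then*
$$t-s\le\|\psi_t(x_t)-\psi_t(x_s)\|\,\|f_t-f_s\|.\tag{3.1}$$

*Proof.* The function
$$\chi(x,f,\psi)=\max_{x'\in E,\,f'\in B}\big[G(x,f)+f(\psi(x))-f(\psi(x'))-f'(\psi(x))\big]$$
is continuous and nonnegative, and it vanishes exactly at critical triples. Let $t_0\ge\tau_*$ and $t_0\notin T_0$. By compactness there are $c>0$ and $J=[t_0-\varepsilon,t_0+\varepsilon]$, $\varepsilon>0$, such that $\chi\ge2c$ whenever $G(x,f)\in J$.

Let $g(x)\in J$, and choose $f$ with $G(x,f)=g(x)$. The bracket above is affine in $\psi$ and concave in $(x',f')$. The minimax theorem therefore gives one pair $(x',f')$ such that
$$f(\psi(x'))+f'(\psi(x))-f(\psi(x))\le g(x)-2c\qquad\forall\psi\in\mathcal K.$$
For $\lambda\in[0,1]$ put $x_\lambda=x+\lambda(x'-x)$ and $f_\lambda=f+\lambda(f'-f)$. By convexity of $f_\lambda\circ\psi$,
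$$\begin{aligned}
f_\lambda(\psi(x_\lambda))&\le(1-\lambda)f(\psi(x))+\lambda\big[f(\psi(x'))+f'(\psi(x))-f(\psi(x))\big]+\lambda^2(f'-f)(\psi(x')-\psi(x))\\
&\le g(x)-2c\lambda+4M_0\lambda^2.
\end{aligned}$$
Hence $g(x_\lambda)\le g(x)-c\lambda$ for $0\le\lambda\le\lambda_0:=\min\{1,c/(4M_0)\}$.

Shrink $J$ so that $2\varepsilon\le c\lambda_0$, and put $\kappa=\operatorname{diam}E/c$. If $s,t\in J$ and $s<g(x)\le t$, then $\lambda=(g(x)-s)/c$ gives a point of $S(\mu_0,s)$ within $\kappa(t-s)$ of $x$. Since $S(\mu_0,t_0)\ne\emptyset$, the mapping $S(\mu_0,\cdot)$ has nonempty values on $J$ and is $\kappa$-Lipschitz there. By (2.1), (2.2) holds with $\delta=\varepsilon/2$.

For the last assertion, the definition of a critical triple gives
$$\begin{aligned}
s\ge f_s(\psi_t(x_s))&=f_t(\psi_t(x_s))+f_s(\psi_t(x_t))-t+(f_s-f_t)(\psi_t(x_s)-\psi_t(x_t))\\
&\ge t+(f_s-f_t)(\psi_t(x_s)-\psi_t(x_t)).\qquad\square
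\end{aligned}$$

The right-hand side of (3.1) is a product. The simplest case is that in which one factor is one-dimensional.

**Lemma 3.2.** *Let $T\subset\mathbb R$. For $t\in T$, let $\sigma_t$ lie in a compact interval $I$ and $v_t$ in a compact metric space $(V,d)$. Suppose that*
$$|t-s|\le\varpi(d(v_t,v_s))\,|\sigma_t-\sigma_s|\qquad\forall s,t\in T,$$
*where $\varpi$ is continuous and nondecreasing with $\varpi(0)=0$. Then $T$ is null.*

*Proof.* The inequality persists on the compact closure $\Gamma$ of the set of triples $(t,\sigma_t,v_t)$. So $t$ is a function $\theta(\sigma)$ on $\Gamma$. Cover $V$ by finitely many closed sets $V_i$ of diameter at most $\varepsilon$. The set $K_i=\{\sigma:(t,\sigma,v)\in\Gamma,\ v\in V_i\}$ is compact, and $\theta$ is $\varpi(\varepsilon)$-Lipschitz on it. The sets $K_i\setminus\bigcup_{j<i}K_j$ are disjoint Borel subsets of $I$. Hence $T$ has outer measure at most $\varpi(\varepsilon)|I|$. Let $\varepsilon\to0$. □

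For two factors of higher dimension we use entropy. A *chain* is a sequence $P=(P_a)_{a\ge0}$ of finitely valued random variables such that $P_a$ is a function of $P_{a+1}$ and $H(P_a)=O(a+1)$. For $0<q<1$ put
$$D_q(P)=(1-q)^2\sum_{a\ge1}q^{a-1}H(P_a).$$
If $H(P_a)\le ka+O(1)$, then $\limsup_{q\to1}D_q(P)\le k$. We write $D_q(P,Q)$ for the value on the chain $((P_a,Q_a))_{a\ge0}$.

Two chains $P,Q$ *resolve* a real random variable $\xi$ if there is $L$ such that, for all $a,b$, the values of $\xi$ on each atom of $(P_a,Q_b)$ lie in an interval of length $L2^{-a-b}$. The situation resembles multilevel diversity coding [16]: the first $c$ digits of $\xi$ can essentially be read from any pair with $a+b=c$.

**Lemma 3.3.** *Let $P,Q$ resolve $\xi$, and suppose that $\mathbb P(\xi\in I)\le L'|I|^d$ for all intervals $I$.*

(i) *If $H(P_a)\le k_1a+O(1)$ and $H(Q_b)\le k_2b+O(1)$ with positive integers $k_1,k_2$, then $d\le k_1k_2/(k_1+k_2)$.*

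(ii) *If $d=1$, $\limsup_{q\to1}D_q(P)\le2$ and $\limsup_{q\to1}D_q(Q)\le2$, then $D_q(P)$, $D_q(Q)$ and $D_q(P,Q)$ all tend to $2$ as $q\to1$.*

*Proof.* Put $h(a,b)=H(P_a,Q_b)$ and
$$\nu(a,b)=h(a+1,b)+h(a,b+1)-h(a,b)-h(a+1,b+1).$$
This is the mutual information of $P_{a+1}$ and $Q_{b+1}$ given $(P_a,Q_b)$, so $\nu\ge0$. Telescoping gives, for $c\ge1$,
$$\Delta_c:=\sum_{a+b<c}\nu(a,b)=\sum_{a=0}^{c}h(a,c-a)-\sum_{a=0}^{c-1}h(a+1,c-a)-h(0,0).\tag{3.2}$$

Fix $c$. Take a grid in $\mathbb R$ of mesh $\ell=(c+1)L2^{-c}$, and let $Z$ be the cell containing $\xi$. An interval of length $L2^{-c}$ meets at most two cells. Under a uniform random shift of the grid, it meets two with probability $1/(c+1)$. So some shift satisfies
$$\sum_{a=0}^cH(Z\mid P_a,Q_{c-a})\le1.$$
Apply (3.2) with $H(P_a,Q_b,Z)\ge h(a,b)$ in place of $h(a,b)$. The left-hand side is again nonnegative, and therefore
$$0\le\Delta_c+1-H(Z\mid P_0,Q_0).$$
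Since $H(Z)\ge-\log_2(L'\ell^d)$, we obtain
$$\Delta_c\ge dc-O(\log(c+1)).\tag{3.3}$$

Telescoping over a rectangle gives
$$\sum_{a<j,\ b<l}\nu(a,b)=h(j,0)+h(0,l)-h(j,l)-h(0,0).\tag{3.4}$$
Hence $\sum_{a<j,\,b\ge0}\nu(a,b)\le h(j,0)-h(0,0)\le H(P_j)$, and likewise for $Q$.

(i) Since $(N_1+N_2-a-b)_+\le(N_1-a)_++(N_2-b)_+$, we have
$$\sum_{c=1}^{N_1+N_2}\Delta_c=\sum_{a,b}(N_1+N_2-a-b)_+\,\nu(a,b)\le\sum_{j=1}^{N_1}H(P_j)+\sum_{j=1}^{N_2}H(Q_j).$$
Take $N_1=k_2l$, $N_2=k_1l$ and let $l\to\infty$. By (3.3), $d(k_1+k_2)^2\le k_1k_2^2+k_2k_1^2$.

(ii) Let $U_j$ and $V_j$ be the sums of $\nu$ over $\max\{a,b\}<j$ and over $\min\{a,b\}<j$, respectively. By (3.4) and inclusion–exclusion,
$$U_j=H(P_j)+H(Q_j)-h(j,j)+O(1),\qquad V_j\le h(j,j).$$
Write $s_q=D_q(P)+D_q(Q)$ and $J_q=D_q(P,Q)$; both are bounded. Summing with the weights $(1-q)^2q^{j-1}$ gives, as $q\to1$,
$$(1-q)\sum q^{\max\{a,b\}}\nu(a,b)=s_q-J_q+o(1),\qquad(1-q)\sum q^{\min\{a,b\}}\nu(a,b)\le J_q.$$
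With $r=\sqrt q$, (3.3) gives
$$(1-q)\sum r^{a+b}\nu(a,b)=(1+r)(1-r)^2\sum_{c\ge1}r^{c-1}\Delta_c\ge2-o(1).$$
By the Cauchy–Schwarz inequality,
$$4-o(1)\le J_q(s_q-J_q)=s_q^2/4-(J_q-s_q/2)^2.$$
As $\limsup s_q\le4$, it follows that $s_q\to4$ and $J_q\to2$. The assumed upper bounds then force $D_q(P)\to2$ and $D_q(Q)\to2$. □

**Lemma 3.4.** *Let $T\subset\mathbb R$. For each $t\in T$, let $x_t,v_t\in\mathbb R^2$ and let $A_t$ be a bilinear form on $\mathbb R^2\times\mathbb R^2$. If*
$$t-s\le A_t(x_t-x_s,\,v_t-v_s)\qquad\text{for all }s<t\text{ in }T,\tag{3.5}$$
*then $T$ is null.*

*Proof.* The hypothesis passes to subsets, so we may split $T$ into countably many pieces.

*Nondegenerate forms.* We use Minty's change of variables [14]. Countably many neighborhoods of the form
$$\{A:\ |A(x,v)-\langle Mx,v\rangle|\le\tfrac12|Mx||v|\ \ \forall x,v\},\qquad M\text{ invertible},$$
cover the nondegenerate forms. On the corresponding piece of $T$, put $w_t=Mx_t+v_t$. Then (3.5) gives $|t-s|\le\frac12|w_t-w_s|^2$. So $t$ is a function of $w_t$, and the piece is null by Lemma 2.3.

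*Degenerate forms.* Now each $A_t$ is a product of two linear forms. After a countable splitting, and possibly an exchange of the coordinates of $x_t=(u_t,z_t)$, we may assume that $t,x_t,v_t$ are bounded and that
$$t-s\le L\,|\alpha(t,s)|\,|v_t-v_s|\quad(s<t),\qquad \alpha(t,s):=z_t-z_s-p_t(u_t-u_s),\tag{3.6}$$
where $|p_t|\le1$. Pass to the closure of the set of tuples $(t,u_t,z_t,p_t,v_t)$ and take a Borel section. This preserves (3.6), so we may assume that $T$ is compact and that $u,z,p,v$ are Borel functions of $t$.

Suppose that $T$ has positive measure, and let $t$ be uniformly distributed on $T$. Write $[w]_a=2^{-a}\lfloor2^aw\rfloor$, coordinatewise for vectors. Consider the chains
$$Q_a=[v]_a,\qquad P_a=[(u,z)]_a,\qquad P'_a=[(p,\,z-pu)]_a.$$
Each has entropy at most $2a+O(1)$. On an atom of $P_a$ we have $|\alpha|\le2\cdot2^{-a}$. On an atom of $P'_a$ we have $|\alpha|=O(2^{-a})$, because
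$$\alpha(t,s)=(z_t-p_tu_t)-(z_s-p_su_s)+(p_t-p_s)u_s.$$
By (3.6), both pairs $P,Q$ and $P',Q$ resolve $t$. Lemma 3.3(ii) shows that $D_q(Q)$, $D_q(P,Q)$ and $D_q(P',Q)$ tend to $2$. Since
$$H(P_a,P'_a)\le H(P_a,Q_a)+H(P'_a,Q_a)-H(Q_a),$$
we get
$$\limsup_{q\to1}D_q(P,P')\le2.\tag{3.7}$$

We now build a third chain whose entropy is too small. Put
$$\tilde z=z-\sum_{l\ge1}[p]_{l-1}\big([u]_l-[u]_{l-1}\big).$$
The terms with $l\le j$ depend only on $[u]_j$ and $[p]_j$. The remaining terms add up to $[p]_j(u-[u]_j)+e$, where $0\le e\le4^{-j}$. So, if $[u]_j$ and $[p]_j$ take the same values at $s$ and $t$, then
$$|\alpha(t,s)-(\tilde z_t-\tilde z_s)|\le2\cdot4^{-j}.\tag{3.8}$$

Define $P''_a=([u]_j,[p]_j,[\tilde z]_a)$ with $j=\lceil a/2\rceil$. This is a chain, and $|\alpha|\le3\cdot2^{-a}$ on the atoms of $P''_a$ by (3.8). Thus $P'',Q$ resolve $t$.

On an atom of $(P_j,P'_j)$, the variables $[u]_j$ and $[p]_j$ are constant, and by (3.8) $\tilde z$ varies by at most $4\cdot2^{-j}$. Hence
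$$H(P''_a)\le H(P_j,P'_j)+a/2+O(1).$$
Summing and using (3.7), we find
$$D_q(P'')\le\frac{D_{q^2}(P,P')}{1+q}+\frac12+o(1)\le\frac32+o(1).$$
But Lemma 3.3(ii), applied to $P'',Q$, gives $D_q(P'')\to2$. This contradiction completes the proof. □

**Remark 3.5.** The chains $P$, $P'$ and $P''$ record a point, a line through it, and a thin rectangle along that line. The idea of comparing such rectangles of different shapes is taken from Cohen, Pohoata and Zakharov [6]. The nested partition $P''$ is modeled on Strichartz's tilings of the Heisenberg group [19].

The next lemma produces the bilinear forms in (3.5) without any Lipschitz assumption.

**Lemma 3.6.** *Let $n<\infty$, and identify the affine hull of $E$ with $\mathbb R^n$. Let $(x,f,\psi)$ be a critical triple with $f$ in the relative interior of $B$. Then there is a linear map $A:\mathbb R^n\to Y$ such that*
$$\psi(x')-\psi(x)-A(x'-x)\in C\quad\text{and}\quad f(A(x'-x))\ge0\qquad\forall x'\in E.$$

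*Proof.* There is $\varepsilon\in(0,1)$ such that, for every $f'\in B$, we can write $f=\varepsilon f'+(1-\varepsilon)f''$ with $f''\in B$. For $w\in E$, let $\mathcal A(w)$ be the closed convex set of linear maps $A$ such that $\psi(x')-\psi(w)-A(x'-w)\in C$ for all $x'\in E$.

If $A\in\mathcal A(w)$, then $f'(A(x'-w))\le2M_0$ for all $f'\in B$ and $x'\in E$. Applying this to $f''$ gives
$$\varepsilon f'(A(x'-w))\ge-\|f\circ A\|\operatorname{diam}E-2M_0.$$
Since $E$ has interior points, there is a constant $L$, independent of $w$, such that
$$\|A\|\le L(1+\|f\circ A\|)\qquad\forall A\in\mathcal A(w).\tag{3.9}$$
In particular, the convex set $\mathcal D=\{f\circ A:A\in\mathcal A(x)\}$ is closed.

Let $h=f\circ\psi$ on $E$ and $h=+\infty$ elsewhere. Suppose that $h$ is differentiable at $w\in\operatorname{int}E$. If a sum of convex functions is differentiable at a point, so is each summand. Hence every $f'\circ\psi$, $f'\in B$, is differentiable at $w$. So $\psi$ is differentiable at $w$, and its derivative belongs to $\mathcal A(w)$. By (3.9) and the continuity of $\psi$, every limit of gradients $\nabla h(w_j)$ with $w_j\to x$ belongs to $\mathcal D$.

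By [17, Theorem 25.6], $\partial h(x)$ is the sum of the closed convex hull of these limits and the normal cone $N_E(x)$. Since $x$ minimizes $h$, we get $0\in\mathcal D+N_E(x)$, which is the assertion. □

We can now prove the stability theorem.

**Theorem 3.7.** *Assume* (A1) *and* (A2), *and suppose that one of the following holds:*

(i) *$m\le2$;*

(ii) *$n=1$;*

(iii) *$n=2$ and $m=3$.*

*Then $\Sigma$ is a compact null subset of $[\tau_*,\tau^*]$. In particular, the stable tolerances form an open dense set of full measure in $[\tau_*,\infty)$.*

*Proof.* By Lemma 3.1 it suffices to show that $T_0$ is null. Choose a critical triple $(x_t,f_t,\psi_t)$ for each $t\in T_0$. The compact set $\mathcal K$ has a common continuous nondecreasing modulus of continuity $\varpi$, and (3.1) gives
$$|t-s|\le\varpi(\|x_t-x_s\|)\,\|f_t-f_s\|.\tag{3.10}$$

(i) Here $B$ is a point or a segment, so Lemma 3.2 applies to (3.10).

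(ii) Since $t=g(x_t)$, the endpoints of $E$ contribute at most two values. The convex functions $f\circ\psi$ are uniformly bounded, and hence uniformly Lipschitz on each compact subinterval of the relative interior of $E$. If $x_t$ and $x_s$ lie in such an interval, (3.1) gives $|t-s|\le L\|x_t-x_s\|\|f_t-f_s\|$. Apply Lemma 3.2 with $\sigma_t=x_t$ and $v_t=f_t$, and take a countable union.

(iii) The relative boundary of the planar convex set $B$ is a Lipschitz image of a compact interval. By (3.10) and Lemma 3.2, the values $t$ with $f_t$ on this boundary form a null set. For each remaining $t$, take $A$ from Lemma 3.6. For all $s\in T_0$,
$$s\ge f_s(\psi_t(x_s))\ge f_s(\psi_t(x_t))+f_s(A(x_s-x_t))\ge t+(f_s-f_t)(A(x_s-x_t)).$$
After identifying the affine hull of $B$ with $\mathbb R^2$, this is (3.5) with $A_t(x,v)=-v(Ax)$. Lemma 3.4 completes the proof. □

**Theorem 3.8.** *Assume* (A1) *and* (A2). *Let $n<\infty$ and $m\ge2$, and suppose that the maps $\varphi(\cdot,y,\omega)$ have a common Lipschitz constant. Then*
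$$\dim_{\rm H}\Sigma\le\frac{n(m-1)}{n+m-1}.$$

*Proof.* Let $0<d<\dim_{\rm H}T_0$, and take the measure on $T_0$ given by Lemma 2.4. The points $(t,x,f)$ that come from critical triples form a compact set, so we may choose $x_t$ and $f_t$ as Borel functions of $t$. By (3.1), the chains $[x_t]_a$ and $[f_t]_b$, formed in affine coordinates, resolve $t$. Apply Lemma 3.3(i) with $k_1=n$ and $k_2=m-1$. □

This bound is less than $1$ exactly when $n=1$ or $m=2$.

**Remark 3.9.** Compared with [20, Theorem 3.8], we require a compact $E$, a finite-dimensional $Y$ and the selections in (A1). In this setting, Lemma 3.1 gives the Lipschitz estimate (2.2) at every tolerance covered by that theorem. In the listed dimensions, Theorem 3.7 extends the estimate to all solvable tolerances outside a compact null set. Neither concavity nor continuity is required of the perturbed data.

The following example shows the two thresholds.

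**Example 3.10.** Let $E=[0,1]$, $C=\mathbb R^2_+$, $c_0=(1,1)$ and $F(x,y,\mu_0)=\{-(1+2x,\,4-2x)\}$. Then $g(x)=\min\{1+2x,\,4-2x\}$, $\tau_*=1$ and $\tau^*=5/2$. Condition (ii) of [20, Theorem 3.8] requires $t_0>5/2$, whereas $\Sigma=\{1,2\}$.

## 4. Failure of lower semicontinuity

In this section we show that the list in Theorem 3.7 is complete. The first lemma turns a strict form of (3.5) into an equilibrium problem.

**Lemma 4.1.** *Let $k_1,k_2$ be positive integers with $k_1\le n$ and $k_2\le m-1$. Let $(t_w,a_w,b_w,A_w)_{w\in W}$ be a nonempty bounded family, where $t_w\in\mathbb R$, $a_w\in\mathbb R^{k_1}$, $b_w\in\mathbb R^{k_2}$ and $A_w$ is a bilinear form. Suppose that for each $w$ there is $\varepsilon_w>0$ with*
$$A_w(a_w-a_{w'},\,b_w-b_{w'})\ge t_w-t_{w'}+\varepsilon_w\qquad\forall w'\ne w.\tag{4.1}$$
*Then there is a continuous single-valued $F$, independent of $\mu$, affine and uniformly Lipschitz in $x$, with $F(x,E)$ convex for every $x$, such that $S(\mu_0,\cdot)$ is not l.s.c. at any $t_w$.*

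*Proof.* Choose continuous affine maps $\pi:X\to\mathbb R^{k_1}$ and $\pi':B\to\mathbb R^{k_2}$ such that $\pi(E)$ contains all $a_w$ and $\pi'(B)$ contains all $b_w$. Choose $\eta_w\in(0,1]$ with $\eta_w|b_{w'}-b_w|\le\varepsilon_w$ for all $w'$. For $e\in\mathbb R^{k_2}$ with $|e|\le1$, put
$$\beta_{w,e}(a,b)=t_w-A_w(a-a_w,\,b-b_w)+\eta_w\langle e,b-b_w\rangle.$$
The closed convex hull $\mathcal B$ of these functions is compact in the finite-dimensional space of bi-affine functions. By the Hahn–Mazurkiewicz theorem it is a continuous image of an interval, and hence of $E$. Let $y\mapsto\beta_y$ be a continuous surjection $E\to\mathcal B$.

Every affine function on $B$ has the form $f\mapsto f(z)$ for a unique $z\in Y$. So we can define $F$ by
$$f(F(x,y))=-\beta_y(\pi x,\pi'f)\qquad\forall f\in B.$$
This $F$ has the stated continuity and convexity properties, and $G(x,f)=\sup_{w,e}\beta_{w,e}(\pi x,\pi'f)$.

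Choose $x_w\in E$ with $\pi x_w=a_w$. By (4.1), $\beta_{w',e}(a_w,b_w)\le t_w$ for all $w'$ and $e$. Hence $x_w\in S(\mu_0,t_w)$. On the other hand,
$$G(x,f)\ge t_w+\big(\eta_w-\|A_w\|\,|\pi x-a_w|\big)\,|\pi'f-b_w|.$$
So $g\ge t_w$ on a neighborhood of $x_w$, and this neighborhood misses $S(\mu_0,t)$ for every $t<t_w$. □

We need such a family with $\{k_1,k_2\}=\{2,3\}$ whose values are dense in an interval. For $\gamma=(u,p,z)$, $\gamma'=(u',p',z')$ and $\xi=(\xi_1,\xi_2,\xi_3)$, put
$$\alpha(\gamma,\gamma')=z-z'-p(u-u'),\qquad\gamma*\xi=(u+\xi_1,\ p+\xi_2,\ z+\xi_3+p\xi_1).$$
The operation $*$ is the Heisenberg product. Expanding both sides shows that
$$\alpha(\gamma*\xi,\gamma'*\xi')=\alpha(\gamma,\gamma')+\alpha(\xi,\xi')+(p-p')\xi_1'-\xi_2(u-u').\tag{4.2}$$

The idea of the next proof, winding a vertical curve into finer and finer helices, comes from the irregular vertical curves of Kozhevnikov [10] and of Antonelli and Young [3].

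**Lemma 4.2.** *For every $K>0$ there is $L>0$ such that, for all large $N$, there are points $\gamma_i=(u_i,p_i,z_i)\in[-1,1]^3$, $0\le i<N$, with*
$$\operatorname{sgn}(i-i')\,\alpha(\gamma_i,\gamma_{i'})\ge\max\Big\{\frac KN,\ \frac{|u_i-u_{i'}|+|p_i-p_{i'}|}{L}\Big\}\qquad(i\ne i').$$

*Proof.* For a smooth curve $\gamma:[0,1]\to\mathbb R^3$, the quotient
$$R_\gamma(\sigma,\sigma')=\frac{\alpha(\gamma(\sigma),\gamma(\sigma'))}{\sigma-\sigma'}$$
extends continuously to $[0,1]^2$. Call $\gamma$ *admissible* if it lies in $(-1,1)^3$ and $R_\gamma>0$ on $[0,1]^2$. Put $v(\gamma)=\min_\sigma R_\gamma(\sigma,\sigma)$. The curve $(0,0,\sigma/2)$ is admissible. We show that $v(\gamma)$ can be made arbitrarily large.

Let $\gamma$ be admissible and $v=v(\gamma)$. For small $\varepsilon>0$, put $\lambda=v/(2\varepsilon^2)$ and
$$\xi(\sigma)=\big(\varepsilon\cos\lambda\sigma,\ \varepsilon\sin\lambda\sigma,\ \tfrac12\varepsilon^2\cos\lambda\sigma\sin\lambda\sigma\big).$$
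With $\xi=\xi(\sigma)$, $\xi'=\xi(\sigma')$ and $\theta=\lambda(\sigma-\sigma')$, we have
$$\alpha(\xi,\xi')=\tfrac12\varepsilon^2\sin\theta-\tfrac12(\xi_1-\xi_1')(\xi_2-\xi_2'),\qquad|(\xi_1-\xi_1')(\xi_2-\xi_2')|\le\varepsilon^2(1-\cos\theta).$$
Therefore
$$R_\xi(\sigma,\sigma)=\frac v4,\qquad|R_\xi(\sigma,\sigma')|\le\min\Big\{\frac v2,\ \frac{2\varepsilon^2}{|\sigma-\sigma'|}\Big\}.$$
By (4.2), $R_{\gamma*\xi}=R_\gamma+R_\xi+O(\varepsilon)$ uniformly on $[0,1]^2$.

Choose $\delta>0$ so that $R_\gamma\ge3v/4$ when $|\sigma-\sigma'|\le\delta$. In this strip, $R_{\gamma*\xi}\ge v/4-O(\varepsilon)$. Outside it, $R_{\gamma*\xi}\to R_\gamma$ uniformly as $\varepsilon\to0$. On the diagonal, $R_{\gamma*\xi}\ge5v/4-O(\varepsilon)$. So for small $\varepsilon$ the curve $\gamma*\xi$ is admissible and $v(\gamma*\xi)\ge9v/8$.

After finitely many steps we obtain an admissible $\gamma$ with $v(\gamma)\ge2K$. Put $\gamma_i=\gamma(i/N)$. Since $\gamma$ is Lipschitz and $\min R_\gamma>0$, the second lower bound holds with $L$ independent of $N$. For the first, choose $\delta>0$ so that $R_\gamma\ge K$ when $|\sigma-\sigma'|\le\delta$. This settles the pairs with $|i-i'|\le\delta N$. For the other pairs the left-hand side is at least $\delta\min R_\gamma$, which exceeds $K/N$ for large $N$. □

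**Theorem 4.3.** *Suppose that $n\ge3$ and $m\ge3$, or that $n\ge2$ and $m\ge4$. For every $E$, $C$ and $c_0$ as in Section 2 with these dimensions, there is a single-valued $F$ such that*

(i) *$F$ is independent of $\mu$, is affine and uniformly Lipschitz in $x$, and satisfies* (A1) *and* (A2);

(ii) *$S(\mu_0,\cdot)$ is not l.s.c. at any dyadic rational in $(1,2]$.*

*In particular, $[1,2]\subset\Sigma$.*

*Proof.* We construct a family satisfying (4.1) with $(k_1,k_2)=(3,2)$. Exchanging $a_w$ and $b_w$ and transposing $A_w$ then gives a family with $(k_1,k_2)=(2,3)$.

Apply Lemma 4.2 with $K=832$. Let $M$ be a large power of $2$, and put
$$N=16M,\qquad R=NM=16M^2,\qquad r=\sqrt{32/N}.$$
Then $K/N=26r^2$ and $r^2/(2N)=1/R$. We may assume that $r\le1/4$ and $4Lr\le1$.

The maps $\Theta_i(\xi)=\gamma_i*(r\xi_1,r\xi_2,r^2\xi_3)$ send $[-2,2]^3$ into itself and are contractions in the maximum norm. On this cube, $|\alpha|\le12$. For $\xi,\xi'$ in the cube and $i\ne i'$, (4.2) gives
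$$\begin{aligned}
\alpha(\Theta_i\xi,\Theta_i\xi')&=r^2\alpha(\xi,\xi'),\\
\operatorname{sgn}(i-i')\,\alpha(\Theta_i\xi,\Theta_{i'}\xi')&\ge(1-2Lr)\,|\alpha(\gamma_i,\gamma_{i'})|-12r^2\ge r^2.
\end{aligned}\tag{4.3}$$

Consider sequences $w=((i_l,j_l))_{l\ge1}$ of pairs of integers with $0\le i_l<N$ and $0\le j_l\le M$. Define
$$\gamma_w=(u_w,p_w,z_w)=\lim_{l\to\infty}\Theta_{i_1}\circ\dots\circ\Theta_{i_l}(0),$$
$$\sigma_w=\sum_{l\ge1}\frac{2i_l}{(2N)^l},\qquad\zeta_w=\sum_{l\ge1}\frac{2j_l}{(4M)^l},\qquad t_w=1+\sum_{l\ge1}\frac{i_l+Nj_l}{R^l}.$$
Put $a_w=(u_w,z_w,\zeta_w)$, $b_w=(\sigma_w,\zeta_w)$ and
$$A_w(a,b)=3R\big[(a_2-p_wa_1)b_1+a_3b_2\big].$$
This family is bounded, and
$$A_w(a_w-a_{w'},b_w-b_{w'})=3R\big[\alpha(\gamma_w,\gamma_{w'})(\sigma_w-\sigma_{w'})+(\zeta_w-\zeta_{w'})^2\big].\tag{4.4}$$

We estimate the two terms in the bracket. If the sequences $(i_l)$ and $(i'_l)$ coincide, the first term is zero. If they first differ at place $l$, then $\alpha(\gamma_w,\gamma_{w'})$ and $\sigma_w-\sigma_{w'}$ both have the sign of $i_l-i'_l$. Their absolute values are at least $r^{2l}$, by (4.3), and $(2N)^{-l}$, respectively. So the first term is at least $R^{-l}$. Similarly, if $(j_l)$ and $(j'_l)$ first differ at place $l$, the second term is at least $(4M)^{-2l}=R^{-l}$.

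Thus both terms are nonnegative, and (4.4) is at least $3R^{1-l}$ when $w$ and $w'$ first differ at place $l$. In that case $|t_w-t_{w'}|\le2R^{1-l}$, since all digits $i+Nj$ lie in $[0,2(R-1)]$. Hence
$$A_w(a_w-a_{w'},b_w-b_{w'})\ge t_w-t_{w'}+R^{1-l}.\tag{4.5}$$

Let $W$ consist of the sequences for which there is $\ell\ge1$ such that $j_l<M$ for $l<\ell$, $(i_\ell,j_\ell)=(0,M)$, and $(i_l,j_l)=(0,0)$ for $l>\ell$. Any other element of $W$ differs from such a $w$ at a place $l\le\ell$. So (4.5) gives (4.1) with $\varepsilon_w=R^{1-\ell}$.

For $l<\ell$, the digit $i_l+Nj_l$ ranges over $\{0,\dots,R-1\}$, and the digit at place $\ell$ equals $R$. Therefore the values $t_w$, $w\in W$, are the numbers $1+kR^{1-\ell}$ with $\ell\ge1$ and $1\le k\le R^{\ell-1}$. As $R$ is a power of $2$, these are all the dyadic rationals in $(1,2]$. Lemma 4.1 gives (i) and (ii). The last assertion follows because $\Sigma$ is closed. □

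**Remark 4.4.** Restrict $W$ to the sequences with all $i_l=0$. Then only $\zeta_w$ enters (4.4), so Lemma 4.1 applies with $k_1=k_2=1$. The closure of the set of values $t_w$ contains a self-similar set of dimension $\log M/\log(16M^2)$, which tends to $1/2$. Hence the bound in Theorem 3.8 cannot be lowered for $n=1$, $m=2$. We do not know whether it is sharp in the other cases where it is less than $1$.

**Remark 4.5.** Take $n=m=3$ in Theorem 4.3. At the cost of extra variables, the example can be given either of two further properties.

(a) On $E\times\mathcal B$, which has dimension at most $15$, let the $\mathcal B$-component of the second argument play the role of $\beta_y$. The resulting mapping is affine in each of its two arguments, and the gap function is still $g(x)$.

(b) On $E\times[-1,1]$, put
$$\tilde F((x,\xi),(y,\eta))=F(x,y)+\lambda(1+\xi\eta-\eta^2)c_0.$$
This mapping satisfies (A1) and (A2). For large $\lambda$ its values on the diagonal lie in $C$. Its gap function is $g(x)+\lambda|\xi|$, so the same failures occur.

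The two properties cannot be combined. If a single-valued $F$ satisfies (A1), is $C$-convex in $y$ and has $F(x,x)\in C$ for all $x$, then Ky Fan's inequality [7] gives $\tau^*\le0$. By Lemma 3.1, every positive tolerance is then stable.

Finally, we show that (A1) cannot be replaced in Theorem 3.7 by uniform continuity and the set-valued concavity of [20, Definition 2.4], namely
$$F(\lambda x_1+(1-\lambda)x_2,y)\subset\lambda F(x_1,y)+(1-\lambda)F(x_2,y)+C\qquad(0<\lambda<1).\tag{4.6}$$

**Example 4.6.** Let $E=[0,1]$, $C=\mathbb R^2_+$ and $c_0=(1,1)$, so that $B=\{f_\sigma=(\sigma,1-\sigma):0\le\sigma\le1\}$. Let $K\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. Summing over the components $(a,b)$ of $[0,1]\setminus K$, put
$$G_0(x,\sigma)=1+x+2|x-\sigma|+\sum_{(a,b)}\frac{2(\min\{x,\sigma\}-a)_+\,(b-\max\{x,\sigma\})_+}{b-a}.$$
When one variable is fixed, the sum is zero or a single tent function of the other. The slopes of the tent lie in $[-2,2]$, and its only concave corner is at $x=\sigma$, where the slope drops by $2$. Hence $G_0$ is Lipschitz and convex in each variable, and $\min_\sigma G_0(x,\sigma)=G_0(x,x)$.

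Define $F(x,y,\mu)=-Z(x)$, where
$$Z(x)=\{z\in\mathbb R^2: f_\sigma(z)\le G_0(x,\sigma)\ \ \forall\sigma\in[0,1]\}.$$
The set $Z(x)$ is closed and convex, satisfies $Z(x)-C=Z(x)$, and depends on $x$ in a Lipschitz way for $d_H$. Since $G_0(x,\cdot)$ is convex and Lipschitz, $\max_{Z(x)}f_\sigma=G_0(x,\sigma)$.

The convex set $\lambda Z(x_1)+(1-\lambda)Z(x_2)$ is closed, because both summands lie in translates of $-C$. Comparing support functions shows that it contains $Z(\lambda x_1+(1-\lambda)x_2)$. So $F$ is uniformly continuous, is $C$-subconvexlike in $y$, and satisfies (4.6). Separation, as in Lemma 2.1, gives
$$S(\mu_0,t)=\{x\in[0,1]:G_0(x,x)\le t\}.$$

For each component $(a,b)$ we have $G_0(b,b)=1+b$, and $G_0(x,x)\ge1+b$ for all $x\ge(a+b)/2$. Thus $S(\mu_0,\cdot)$ is not l.s.c. at $1+b$. These tolerances are dense in $1+K$. Hence the exceptional set has positive measure, although $n=1$ and $m=2$.
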